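# Fitting Gaussian Multivariate Regression Chain Graphs under Bounded Deviance

Claude

*Autonomous unpublished manuscript*

## Abstract

Multivariate regression chain graphs describe linear causal models with correlated errors, and their Gaussian likelihood can have several maxima. We ask when the global maximum is unique and when it can be found, given a positive definite sample covariance matrix over $n$ variables. It is unique for all data exactly when the Markov equivalence class of the graph needs no bidirected edge. For arbitrary graphs, we show that every stationary point whose deviance per observation is below $\log 4-1$ is the unique global maximum, and that no larger constant has this property. We also give an algorithm which, if the optimal deviance per observation is at most $D\ge1$, attains it within $\varepsilon\le 1$ in time $(2/\varepsilon)^{2^{O(D)}}n^{O(1)}$ in the real number model. Finally, we prove that the problem is NP-hard for $D=O(\log n)$, even for seemingly unrelated regressions and for covariance graphs. Under the exponential time hypothesis, a Turing machine cannot avoid the doubly exponential dependence on $D$.

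**Keywords:** Chain Graph, Maximum Likelihood, Seemingly Unrelated Regressions, Covariance Graph, Computational Complexity

## 1 Introduction

The multivariate regression chain graphs (CGs) of Cox and Wermuth (1993, 1996) extend directed acyclic graphs (DAGs) with bidirected edges, here called lines, which stand for correlated errors. They include the seemingly unrelated regressions of Zellner (1962) and the covariance graphs, which have only lines. Sonntag and Peña (2012) showed how to learn a CG under faithfulness. They also showed that every Markov equivalence class has a unique minimal set of lines, which can be reached by feasible splits. As the next step they proposed learning under weaker assumptions by way of Meek's conjecture, the route that for DAGs leads to score based search (Chickering, 2002).

To score a CG by its likelihood, or to estimate its coefficients once it has been learnt, one has to fit it. For a DAG this is least squares. For a CG the likelihood can be multimodal, already with two regression equations (Drton and Richardson, 2004). The standard algorithms guarantee only stationarity (Chaudhuri et al., 2007; Drton et al., 2009), and algebraic methods list all stationary points only for small models (Drton, 2006; Sturmfels et al., 2020). Two earlier results are closest to ours. Sundberg (2010) related flat and multimodal likelihoods in curved exponential families to lack of fit, through statistical curvature. Zwiernik et al. (2017) showed that the log-likelihood of a linear covariance model is strictly concave where the covariance matrix is less than twice the sample covariance matrix. For covariance graphs this gives uniqueness when the deviance per observation is below $\log 2-1/2$. To our knowledge, neither a sharp condition for global optimality nor the complexity of fitting was known.

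In this article we supply both. First we show that a CG has a unique estimate for all data iff its minimal set of lines is empty. We then prove that $\log 4-1\approx0.386$ is the exact threshold, over all CGs, below which a stationary point must be the unique global maximum. No positive threshold exists for maximal ancestral graphs, so the result depends on the chain structure. Above the threshold, we show that fitting to accuracy $\varepsilon$ still takes time polynomial in $n$ and $1/\varepsilon$ for every fixed bound on the deviance per observation, and that it is NP-hard when the bound is logarithmic. As a consequence, comparing a CG with the saturated model by the Bayesian information criterion (BIC), up to an additive error of one, takes polynomial time with $cn^2\log n$ observations and is NP-hard with $cn^2$ or more, for every constant $c>0$. All upper bounds on time refer to the real number model.

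Section 2 sets up the notation and a normal form for the likelihood. Section 3 treats uniqueness, Section 4 the algorithm and Section 5 hardness. Sections 6 and 7 contain a summary and open questions.

## 2 Preliminaries

This section collects the definitions and two calculations that we use throughout. A CG $G$ has a set $V$ of $n$ nodes, and two nodes are joined by at most one edge, either an arrow $i\to j$ or a line $i\leftrightarrow j$. It has no semi-directed cycle, i.e. no cycle that contains an arrow and traverses all its arrows forwards. Its *components* are the connected components formed by its lines. We write $pa(K)$ for the set of nodes with an arrow into $K$. The set $cl(i)$ consists of $i$, its parents and the nodes joined to $i$ by a line. An *unshielded collider* is a path $i,j,k$ with two arrowheads at $j$ and with $i,k$ non-adjacent.

The Gaussian model of $G$ is the set $\mathcal M(G)$ of matrices
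$$\Sigma=(I-B)^{-1}\Omega(I-B)^{-T},$$
where $B_{ij}=0$ unless $j\to i$, and $\Omega$ is positive definite with $\Omega_{ij}=0$ unless $i=j$ or $i\leftrightarrow j$. For a component $K$, the blocks $B_K=B_{K,pa(K)}$ and $\Omega_K=\Omega_{KK}$ are the coefficients and the residual covariance matrix of the regression of $K$ on $pa(K)$. Hence $(B,\Omega)$ is a continuous function of $\Sigma$.

We use two published facts. A CG is a maximal ancestral graph, so $\mathcal M(G)$ consists of the covariance matrices of all regular Gaussian distributions that are Markovian with respect to $G$ (Richardson and Spirtes, 2002, Section 8). CGs with the same adjacencies and unshielded colliders are Markov equivalent (Wermuth and Sadeghi, 2012, Theorem 1), and thus have the same model.

Let $S$ be the sample covariance matrix of $N$ observations. We always assume that $S$ is positive definite. Logarithms are natural. The *deviance per observation* of $\Sigma$ is
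$$d(S,\Sigma)=\operatorname{tr}(\Sigma^{-1}S)-\log\det(\Sigma^{-1}S)-n .$$
A maximum likelihood estimate (MLE) is a minimiser of $d(S,\cdot)$ over $\mathcal M(G)$. The minimum is denoted $\delta_G(S)$, so $N\delta_G(S)$ is the likelihood ratio statistic against the saturated model. We call $\Sigma$ *stationary* if the derivatives of $d$ in the free entries of $(B,\Omega)$ vanish.

Let $S_K(B)$ be the $K\times K$ block of $(I-B)S(I-B)^T$. Since $\det(I-B)=1$,
$$d(S,\Sigma)=\sum_K\Big[\log\det\Omega_K+\operatorname{tr}\big(\Omega_K^{-1}S_K(B)\big)-|K|\Big]-\log\det S. \tag{1}$$
With $P=pa(K)$, put $\hat B_K=S_{KP}S_{PP}^{-1}$ and $T_K=S_{KK}-\hat B_KS_{PK}$. Then $S_K(B)=T_K+(B_K-\hat B_K)S_{PP}(B_K-\hat B_K)^T$. We change coordinates to $x_K=(W_K,\Delta_K)$, where
$$W_K=T_K^{-1/2}\Omega_KT_K^{-1/2},\qquad \Delta_K=T_K^{-1/2}(B_K-\hat B_K)S_{PP}^{1/2}.$$
For a pair $x=(W,\Delta)$ of any size with $W$ positive definite, define
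$$f(x)=H(W)+Q(x),\qquad H(W)=\log\det W+\operatorname{tr}(W^{-1}-I),\qquad Q(x)=\operatorname{tr}(\Delta^TW^{-1}\Delta).$$
Let $x$ be the pair of block diagonal matrices with blocks $W_K$ and $\Delta_K$. Then (1) becomes
$$d(S,\Sigma)=d_0+\sum_Kf(x_K)=d_0+f(x), \tag{2}$$
where $d_0=\sum_K\log\det T_K-\log\det S$. We have $d_0\ge0$. Indeed, in a topological order of the components, $\det S$ is the product of the determinants of their residual covariance matrices given all earlier components, and these matrices are at most $T_K$.

The change of coordinates is affine. Thus fitting $G$ means minimising $f$ over the points with $W\succ0$ of an explicit affine space $\mathcal A$, which is a product of affine spaces $\mathcal A_K$. We use the Frobenius inner product and norm, and write $o=(I,0)$.

For a point $x=(W,\Delta)$ and a direction $v=(A,\Gamma)$ with $A$ symmetric, we put
$$E=W^{-1/2}AW^{-1/2},\qquad J=\Gamma-AW^{-1}\Delta,\qquad Y=W^{-1/2}\Delta,\qquad Z=W^{-1/2}J .$$
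The map $v\mapsto(E,Z)$ is a linear bijection. We denote the first two derivatives of $t\mapsto f(x+tv)$ at $0$ by $f'(x;v)$ and $f''(x;v)$.

**Lemma 1.** *The function $Q$ is convex, and*
$$f'(x;v)=\operatorname{tr}\big(E(I-W^{-1}+YY^T)\big)+2\langle Z,Y\rangle, \tag{3}$$
$$f''(x;v)=\operatorname{tr}\big(E(2W^{-1}-I)E\big)+2\|Z\|^2. \tag{4}$$
*If $W+A\succ0$, put $M=I+E$ and $F=M^{-1}-I+E=E^2M^{-1}\succeq0$. Then*
$$f(x+v)-f(x)-f'(x;v)=H(M)-\operatorname{tr}\big((I-W^{-1})F\big)+\operatorname{tr}\big(J^T(W+A)^{-1}J\big). \tag{5}$$

*Proof.* From $W+A=W^{1/2}MW^{1/2}$ we get
$$H(W+A)-H(W)=\operatorname{tr}\big(E(I-W^{-1})\big)+\big[\log\det M-\operatorname{tr}E+\operatorname{tr}(W^{-1}F)\big].$$
The bracket equals $H(M)-\operatorname{tr}((I-W^{-1})F)$. It also equals $\operatorname{tr}(W^{-1}E^2)-\frac12\operatorname{tr}E^2+O(\|E\|^3)$. From $\Delta+\Gamma=(W+A)W^{-1}\Delta+J$ we get
$$Q(x+v)-Q(x)=\operatorname{tr}(EYY^T)+2\langle Z,Y\rangle+\operatorname{tr}\big(J^T(W+A)^{-1}J\big).$$
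The last term is non-negative and equals $\|Z\|^2+O(\|v\|^3)$. All the claims follow. □

The value $H(W)$ is the sum of $h(\lambda)=\log\lambda+1/\lambda-1$ over the eigenvalues of $W$. Since $h(1)=0$ and $h'(\lambda)=(\lambda-1)/\lambda^2$,
$$H(W)\ge\frac{\|W-I\|^2}{2\Lambda^2}\qquad\text{if }0\prec W\preceq\Lambda I\text{ and }\Lambda\ge1. \tag{6}$$

**Lemma 2.** *If $f(x)\le D$ and $R=4e^{2D+2}$, then $\|x-o\|\le R/4$ and $W\succeq(4/R)I$. In particular, an MLE exists.*

*Proof.* Let $\Lambda=e^{D+1}$, so that $\Lambda\ge2D+2$. We have $h(\lambda)\ge\log\lambda-1$ and $h(\lambda)\ge1/(2\lambda)-1$. Hence the eigenvalues of $W$ lie in $[1/\Lambda,\Lambda]$. By (6),
$$\|x-o\|^2\le2\Lambda^2H(W)+\Lambda Q(x)\le2\Lambda^2D\le\Lambda^4 .$$
As $R=4\Lambda^2$, both bounds follow. They show that the sublevel sets of $f$ are compact. □

## 3 Uniqueness of the estimate

We first determine the CGs whose MLE is always unique, and then give a condition on the fit that works for all CGs. Our CG examples with several MLEs come from a symmetry that no MLE can share.

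**Lemma 3.** *Let $V$ be partitioned into blocks so that no edge of $G$ lies within a block, and let $S$ be block diagonal with unit diagonal. Let $A$ be a symmetric matrix that vanishes within the blocks. Suppose that $I+tA\in\mathcal M(G)$ for all small $|t|$ and that $\operatorname{tr}(A(2S-I)A)<0$. Then there are at least two MLEs.*

*Proof.* Changing the signs of all the variables in one block preserves $S$ and $\mathcal M(G)$, so it maps MLEs to MLEs. If the MLE were unique, its parameters $(B,\Omega)$ would be invariant under every such change. Every edge joins two blocks, so all edge parameters would vanish. The MLE would then be diagonal, and the best diagonal matrix is $I$. However, at $t=0$ the function $d(S,I+tA)$ has derivative $\operatorname{tr}(A(I-S))=0$ and second derivative $\operatorname{tr}(A(2S-I)A)<0$. Hence $I$ is not an MLE. □

**Theorem 1.** *For a CG $G$ the following are equivalent.*

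1. *The minimal set of lines of its Markov equivalence class is empty, i.e. the class contains a DAG.*
2. *For every $S$, the likelihood has exactly one local maximum on $\mathcal M(G)$.*
3. *For every $S$, the MLE is unique.*
4. *For every line $i\leftrightarrow j$, one of $cl(i)$ and $cl(j)$ contains the other.*

*Proof.* Assume 1. We may take $G$ to be a DAG, so every component is a single node. At a stationary point, $\Delta_K$ is the point of least norm in its affine space and $W_K=1+\|\Delta_K\|^2$. There is thus only one stationary point, which gives 2. Clearly 2 implies 3.

Suppose that 4 fails. Name the nodes so that $2\leftrightarrow3$ is a line, $1\in cl(2)\setminus cl(3)$ and $4\in cl(3)\setminus cl(2)$. The nodes 1 and 3 are non-adjacent, because $3\to1$ would close a semi-directed cycle. Likewise 2 and 4 are non-adjacent. The path $1,2,3,4$ has colliders at 2 and 3. The subgraph with only these three edges therefore has the same model as $1\leftrightarrow2\leftrightarrow3\leftrightarrow4$, and this model is contained in $\mathcal M(G)$.

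Take the blocks $\{1,3\}$, $\{2,4\}$ and singletons. Let $S_{13}=S_{24}=4/5$, and let the only non-zero entries of $A$ above the diagonal be $A_{12}=A_{34}=1$ and $A_{23}=-1$. Then $\operatorname{tr}(A(2S-I)A)=6-32/5<0$, and 3 fails by Lemma 3. Hence 3 implies 4.

Finally assume 4. We orient the lines by containment, as Drton and Richardson (2008) do for covariance graphs. Order each component by increasing $|cl(i)|$, and replace each line by an arrow from its earlier end to its later end. This gives a DAG with no new collider. If $i\leftrightarrow j$ became $i\to j$, then $cl(i)\subseteq cl(j)$, so the arrowhead removed at $i$ was in no unshielded collider. The DAG is thus Markov equivalent to $G$. □

We now turn to arbitrary CGs. Put
$$\tau=\log4-1 .$$
The function $f$ is not convex on the set $\{f<\tau\}$, but it curves upwards in every direction tangent to a level set.

**Lemma 4.** *If $f(x)<\tau$, $v\ne0$ and $f'(x;v)=0$, then $f''(x;v)>0$.*

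*Proof.* After an orthogonal change of basis, $W^{-1}$ is diagonal with entries $p_1\le p_2\le\cdots$. Put $C=YY^T$, $y=\operatorname{tr}C$ and $\psi(p)=p-1-\log p$. Then $f(x)=y+\sum_i\psi(p_i)$. Let $g_{ij}$ be the entries of $I-W^{-1}+C$. By Lemma 1,
$$f'(x;v)=\sum_{i,j}g_{ij}E_{ij}+2\langle Z,Y\rangle,\qquad f''(x;v)=\sum_{i,j}(p_i+p_j-1)E_{ij}^2+2\|Z\|^2 .$$
Let $s=\psi(1/2)=\tau/2$, and note that $s<1/5$. The tangent to the convex function $\psi$ at $1/2$ gives $\psi(p)\ge s+1/2-p$. Therefore, for $i\ne j$,
$$p_i+p_j-1\ \ge\ \tau-\psi(p_i)-\psi(p_j)\ >\ y+\sum_{l\ne i,j}\psi(p_l)\ \ge\ 0. \tag{7}$$

If $p_1>1/2$, then $f''$ is positive definite and we are done. So let $p_1=1/2-a$ with $a\ge0$. The tangent bound gives
$$y+\sum_{j\ge2}\psi(p_j)<s-a, \tag{8}$$
and (7) gives $p_j>1/2+a$ for $j\ge2$. Hence $f''(x;v)=U-2aE_{11}^2$, where $U$ is a positive definite form in $Z$ and the entries of $E$ other than $E_{11}$. Since $g_{11}\ge1/2$ and $f'(x;v)=0$, the Cauchy–Schwarz inequality yields
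$$\frac{E_{11}^2}{4}\le U\Theta,\qquad\text{where}\quad\Theta=2y+\sum_{(i,j)\ne(1,1)}\frac{g_{ij}^2}{p_i+p_j-1}.$$
It follows that $U>0$, since $v\neq0$, and that $f''(x;v)\ge U(1-8a\Theta)$. It remains to prove $8a\Theta<1$.

For $i\ne j$ we have $g_{ij}^2\le C_{ii}C_{jj}$, and the denominator exceeds $y$ by (7). These terms therefore sum to at most $y$. Writing $c_j=C_{jj}$, we obtain
$$\Theta\le3y+\sum_{j\ge2}\Theta_j,\qquad \Theta_j=\frac{(1-p_j+c_j)^2}{2p_j-1}.$$
By (8), $0\le c_j<1/5$. We claim that
$$\Theta_j\le10\psi(p_j)+5c_j\qquad\text{if }p_j\ge3/5. \tag{9}$$
If $p_j=1-u$ with $0\le u\le2/5$, then $\psi(p_j)\ge u^2/2$ and $\Theta_j\le5(u+c_j)^2\le5u^2+5c_j$. If $p_j=1+u$ with $u>0$, then $\psi(p_j)\ge u^2/(2+2u)$ and $\Theta_j\le u^2/(1+u)+c_j$. This proves (9). There are now two cases.

Case 1: $p_j\ge3/5$ for all $j\ge2$. By (8) and (9), $\Theta\le10(s-a)$. Hence $8a\Theta\le80a(s-a)\le20s^2<1$.

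Case 2: $p_2=1/2+b$ with $a<b<1/10$. By (7),
$$y+\sum_{j\ge3}\psi(p_j)<b-a<1/10<\psi(3/5).$$
Thus $p_j\ge3/5$ for $j\ge3$. Also $c_2<b$, which gives $\Theta_2\le1/(8b)$. By (9), $\Theta\le1/(8b)+10(b-a)$, and so
$$8a\Theta\le\frac ab+80a(b-a)=1-(b-a)\Big(\frac1b-80a\Big)<1. \qquad\square$$

**Lemma 5.** *For $D<\tau$, the set $\{f\le D\}$ is convex.*

*Proof.* Let $x\ne x'$ belong to the set. For $0\le t\le1$, put $x_t=o+t(x-o)$ and $x'_t=o+t(x'-o)$. The function $h$ decreases on $(0,1]$ and increases on $[1,\infty)$, and $Q$ is convex and non-negative with $Q(o)=0$. Hence $f(x_t)\le D$ and $f(x'_t)\le D$.

Let $m(t)$ be the maximum of $f$ on the segment from $x_t$ to $x'_t$. This function is continuous and $m(0)=0$. If $m(1)>D$, then $D<m(t)<\tau$ for some $t>0$. That maximum is attained in the interior of the segment, where the derivative along the segment is zero and the second derivative is at most zero. This contradicts Lemma 4. □

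**Theorem 2.** *Let $G$ be any CG. If $\Sigma\in\mathcal M(G)$ is stationary and $d(S,\Sigma)<\log4-1$, then $\Sigma$ is the unique MLE. More generally, a stationary $\Sigma$ is the unique MLE if $f(x_K)<\log4-1$ for every component $K$ with at least two nodes.*

*Proof.* By (2), the second statement implies the first, and it suffices to show that each $x_K$ is the unique minimiser of $f$ on $\mathcal A_K$. For a single node there is only one stationary point, as seen in the proof of Theorem 1. Otherwise, suppose that $x'\in\mathcal A_K$ satisfies $x'\ne x_K$ and $f(x')\le f(x_K)$. By Lemma 5, $f\le f(x_K)$ on the segment between the two points. But the derivative along this segment vanishes at $x_K$, and the second derivative there is positive by Lemma 4. This is a contradiction. □

Theorem 2 is a certificate for the existing algorithms: a stationary point with deviance below $0.386N$ is globally optimal. The next theorem shows that the constant is exact.

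**Theorem 3.** *For every $D>\log4-1$ there are a covariance graph $G$ and a matrix $S$ such that $\delta_G(S)<D$ and the MLE is not unique.*

*Proof.* Take two blocks of $m$ nodes and join every pair from different blocks by a line. Let $u_1,u_2$ be the indicator vectors of the blocks, scaled to unit length. Fix $0<p<1/2$. Let $S$ have eigenvalue $p$ on $u_1$ and $u_2$, and eigenvalue $1+(1-p)/(m-1)$ on their orthogonal complement. Then $S$ is block diagonal with unit diagonal.

For $A=u_1u_2^T+u_2u_1^T$ we have $\operatorname{tr}(A(2S-I)A)=2(2p-1)<0$, so Lemma 3 gives two MLEs. Moreover,
$$\delta_G(S)\le d(S,I)=-2\log p-2(m-1)\log\Big(1+\frac{1-p}{m-1}\Big).$$
The right side tends to $\log4-1$ as $m\to\infty$ and $p\to1/2$. □

The definition of $\mathcal M(G)$ also makes sense for maximal ancestral graphs with arrows and lines, which may contain semi-directed cycles. One such cycle can remove the threshold altogether.

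**Theorem 4.** *Let $G$ be the maximal ancestral graph with edges $1\to2\to3$ and $2\leftrightarrow4\leftrightarrow3$. For every $D>0$ there is an $S$ such that $\delta_G(S)<D$ and the MLE is not unique.*

*Proof.* The model consists of the positive definite matrices with $\Sigma_{14}=0$ and $\Sigma_{13}\Sigma_{22}=\Sigma_{12}\Sigma_{23}$. It is closed in the positive definite cone, so an MLE exists. For small $t>0$, change variables by $X_3=X_4+2t^2X_0$. This does not affect $d$.

Under $S$, let $X_0,X_1,X_2,X_4$ have unit variances and be uncorrelated, except that $X_0$ and $X_1$ have covariance $1/2$. Obtain $\Sigma$ from $S$ by setting the covariances of $X_2$ with $X_1$ and $X_4$ to $t$. Then $\Sigma\in\mathcal M(G)$ and $d(S,\Sigma)\to0$ as $t\to0$.

Changing the sign of $X_2$ preserves $S$ and the model. A unique MLE would therefore make $X_2$ uncorrelated with the other variables. The two constraints would then do the same for $X_1$. Any such matrix has $d\ge\log(4/3)$, because $X_1$ has squared multiple correlation $1/4$ under $S$. For small $t$ it is not an MLE. □

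## 4 Fitting algorithm

Above the threshold there may be several optima. In this section we show that $f$ nevertheless fails to be convex in only a bounded number of directions, which can be read from the current point. The algorithm tries all of them. We measure its time in the real number model, where arithmetic, square roots, logarithms and symmetric eigendecompositions are exact and have polynomial cost.

Fix $D\ge1$ and put
$$R=4e^{2D+2},\qquad \eta=R^{-26},\qquad \mathcal K=\{x:\ \|x-o\|\le R/2,\ W\succeq I/R\}.$$
The set $\mathcal K$ is convex, and on it $W\preceq RI$ and $\|W^{-1}\Delta\|\le R^2/2$. Let $\pi$ be the orthogonal projection onto the linear space parallel to $\mathcal A$.

**Definition 1.** Search directions

Let $x=(W,\Delta)\in\mathcal A$, and let $u_1,\dots,u_n$ be orthonormal eigenvectors of $W$ with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$. If $\lambda_n<1/R$, the search directions at $x$ are $0$ and $\pi(u_nu_n^T,0)$. Otherwise they are:

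1. the zero vector,
2. $-g/\|g\|$, where $g=\pi\nabla f(x)$, provided that $g\ne0$,
3. $\pm\pi\big(\tfrac12(u_iu_j^T+u_ju_i^T),0\big)$ for all $i\le j$ with $\lambda_j>1+R^{-8}$.

Every search direction is parallel to $\mathcal A$ and has norm at most one.

```
Fitting Algorithm
Input: a CG G, a positive definite S, D ≥ 1 and 0 < ε ≤ 1.

1 Let r = R/4 and let X contain only the point of 𝒜 nearest to o
2 Repeat while r > ε/R³
3     Remove from X every x with ‖x − o‖ > R/2
4     Replace every x in X by the points x + ηrw,
          where w ranges over the search directions at x
5     Multiply r by √(1 − η²)
6 Among the points of X in 𝒦, choose one with the least value of f,
      and let Σ be the corresponding member of ℳ(G)
7 If Σ exists and d(S,Σ) ≤ D + ε then return Σ
8 Otherwise report that δ_G(S) > D
```

Algorithm 1: Fitting algorithm

**Lemma 6.** *If $x\in\mathcal K$, then $|f''(x;v)|\le R^6\|v\|^2$ for all $v$.*

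*Proof.* We have $\|E\|\le R\|A\|$, $\|Z\|^2\le R\|J\|^2$ and $\|J\|^2\le2\|\Gamma\|^2+R^4\|A\|^2/2$. By (4), $|f''(x;v)|\le(2R^3+R^5)\|A\|^2+4R\|\Gamma\|^2$. □

The next lemma is the main step. It compares any two points of $\mathcal K$, and its constants do not depend on $n$.

**Lemma 7.** *Let $x=(W,\Delta)$ and $x+v$ belong to $\mathcal K$, where $v=(A,\Gamma)$. Let $\Pi$ be the orthogonal projection onto the span of the eigenvectors of $W$ with eigenvalue above $1+R^{-8}$. Then $\Pi$ has rank at most $R^{18}/4$, and*
$$f(x+v)\ge f(x)+f'(x;v)+R^{-12}\|v\|^2-R^4\|\Pi A\Pi\|^2 .$$

*Proof.* The bound on the rank follows from $\|W-I\|\le R/2$. For the inequality we estimate the right side of (5). The eigenvalues of $M$ lie in $[R^{-2},R^2]$. By (6) and the formula $F=E^2M^{-1}$,
$$H(M)\ge\frac{\|E\|^2}{2R^4},\qquad \operatorname{tr}F\le R^2\|E\|^2. \tag{10}$$

Write matrices in blocks, with index 1 for the range of $\Pi$ and index 2 for its orthogonal complement. Let $L=M^{-1}$. The Schur complement formula gives $\det M=\det M_{11}/\det L_{22}$. Hence
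$$H(M)=\log\det M_{11}+\operatorname{tr}(L_{11}-I)+\big[\operatorname{tr}(L_{22}-I)-\log\det L_{22}\big].$$
The bracket is non-negative. Since $\operatorname{tr}(\Pi F)=\operatorname{tr}(L_{11}-I)+\operatorname{tr}E_{11}$, it follows that
$$\operatorname{tr}(\Pi F)\le H(M)+\operatorname{tr}E_{11}-\log\det(I+E_{11})\le H(M)+R^2\|E_{11}\|^2. \tag{11}$$
The last step uses $\alpha-\log(1+\alpha)\le R^2\alpha^2$, which holds when $1+\alpha\ge R^{-2}$.

By the definition of $\Pi$ and the bound $W\preceq RI$,
$$I-W^{-1}\preceq R^{-8}I+(1-1/R)\Pi .$$
As $F\succeq0$, inequalities (10) and (11) give
$$\begin{aligned}H(M)-\operatorname{tr}\big((I-W^{-1})F\big)&\ge H(M)/R-R^{-6}\|E\|^2-R^2\|E_{11}\|^2\\&\ge R^{-6}\|E\|^2-R^2\|E_{11}\|^2\\&\ge R^{-8}\|A\|^2-R^4\|\Pi A\Pi\|^2 .\end{aligned}$$
In the last line we used that $\Pi$ commutes with $W$.

The remaining term of (5) is at least $\|J\|^2/R$. Finally, $\Gamma=J+AW^{-1}\Delta$ gives $\|v\|^2\le2\|J\|^2+R^4\|A\|^2$, and so $R^{-8}\|A\|^2+\|J\|^2/R\ge R^{-12}\|v\|^2$. □

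**Lemma 8.** *Let $x^*$ minimise $f$ on $\mathcal A$, with $f(x^*)\le D$. Let $x\in\mathcal A$ satisfy $\|x^*-x\|\le r\le R/4$. Then $\|x-o\|\le R/2$, and some search direction $w$ at $x$ satisfies*
$$\|x^*-(x+\eta rw)\|\le r\sqrt{1-\eta^2}.$$

*Proof.* By Lemma 2, $\|x^*-o\|\le R/4$ and $W^*\succeq(4/R)I$. This gives the first claim and shows that $x^*\in\mathcal K$. Put $v=x^*-x=(A,\Gamma)$. If $\|v\|\le r/2$, take $w=0$.

Assume now that $\|v\|>r/2$. It suffices to find $w$ with $\langle w,v\rangle\ge\eta r$, because then $\|v-\eta rw\|^2\le r^2-2\eta^2r^2+\eta^2r^2$. Note that applying $\pi$ to a vector does not change its inner product with $v$.

If $\lambda_n<1/R$, then $w=\pi(u_nu_n^T,0)$ satisfies $\langle w,v\rangle=u_n^T(W^*-W)u_n\ge3/R\ge\eta r$.

Otherwise $x\in\mathcal K$. Since $f(x^*)\le f(x)$, Lemma 7 gives
$$R^{-12}\|v\|^2\le-\langle g,v\rangle+R^4\|\Pi A\Pi\|^2 .$$
One of the two terms on the right is at least half of the left side.

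Case 1: It is the first term. As $\pi\nabla f(x^*)=0$, Lemma 6 gives $\|g\|\le R^6\|v\|$. Hence $w=-g/\|g\|$ satisfies $\langle w,v\rangle\ge R^{-18}\|v\|/2\ge\eta r$.

Case 2: It is the second term. Then $\|\Pi A\Pi\|\ge R^{-8}r/4$. The rank of $\Pi$ is at most $R^{18}/4$, so there are $u_i,u_j$ in its range with $|u_i^TAu_j|\ge R^{-26}r$. A direction of the third kind then has $\langle w,v\rangle\ge\eta r$. □

**Theorem 5.** *For every CG $G$, positive definite $S$, $D\ge1$ and $0<\varepsilon\le1$, Algorithm 1 either returns $\Sigma\in\mathcal M(G)$ with $d(S,\Sigma)\le\delta_G(S)+\varepsilon$ or correctly reports that $\delta_G(S)>D$. It takes time $(2/\varepsilon)^{2^{O(D)}}n^{O(1)}$ in the real number model.*

*Proof.* Suppose first that $\delta_G(S)\le D$, and let $x^*$ correspond to an MLE. By (2), $f(x^*)\le D$. The point chosen in line 1 is the projection of $o$ onto $\mathcal A$, so its distance to $x^*$ is at most $\|x^*-o\|\le R/4$. By Lemma 8 and induction, $X$ contains a point within distance $r$ of $x^*$ after every round.

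When the loop ends, some $x\in X$ has $\|x-x^*\|\le\varepsilon/R^3$. This point lies in $\mathcal K$ by Lemma 2. Since $x^*$ is stationary, Lemma 6 gives $f(x)\le f(x^*)+\varepsilon^2/2$. The algorithm therefore returns a matrix of the required accuracy.

If instead $\delta_G(S)>D$, then the report in line 8 is correct, and any matrix returned in line 7 has $d(S,\Sigma)\le D+\varepsilon\le\delta_G(S)+\varepsilon$.

The loop runs $T\le\lceil2R^{52}\log(R^4/\varepsilon)\rceil$ times. By the rank bound in Lemma 7, a point that survives line 3 has at most $R^{36}$ search directions. Hence at most $(T+1)R^{36T}=(2/\varepsilon)^{R^{O(1)}}$ points are generated, each in time $n^{O(1)}$. □

By (2), the algorithm can also be run on each component separately with accuracy $\varepsilon/n$. Single nodes are fitted by least squares, and $D$ then only has to bound the minimum of $f$ on each remaining $\mathcal A_K$. Note also that Lemmas 4–8 use nothing about $\mathcal A$ except that it is affine. The threshold and the algorithm therefore apply to all the linear covariance models of Anderson (1973).

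## 5 Hardness of fitting

We now show that a bound on the deviance is needed. Call a CG a *seemingly unrelated regressions graph* if its nodes are divided into responses and regressors, all pairs of responses are joined by lines, and all other edges are arrows from a regressor to a response.

The proof turns fitting into matrix completion. Rank three completion is known to be NP-hard (Peeters, 1996), and the log-determinant is a familiar surrogate for rank (Fazel et al., 2003). We give a direct construction because we need a gap that holds for completions with arbitrarily large entries.

**Lemma 9.** *Let a $k\times m$ matrix have some of its entries specified, and let $t>0$. There are a seemingly unrelated regressions graph $G$ with $k+m$ nodes and a positive definite $S$ such that*
$$\delta_G(S)=\min_Z\log\det(I+t^2ZZ^T),$$
*where $Z$ ranges over the real completions of the matrix. Moreover, $G$ is Markov equivalent to a covariance graph.*

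*Proof.* Take a response for each row and a regressor for each column. Draw an arrow from regressor $j$ to response $i$ iff entry $(i,j)$ is unspecified. Let $Z_0$ be the completion by zeros. Listing the regressors first, put
$$S=\begin{pmatrix}I&tZ_0^T\\ tZ_0&I+t^2Z_0Z_0^T\end{pmatrix}.$$
This matrix is positive definite with determinant one.

In (1), the term of each regressor has minimum zero. Let $K$ be the set of responses and let $B_0$ be the $k\times m$ matrix of coefficients. Then $S_K(B)=I+t^2ZZ^T$, where $Z=Z_0-B_0/t$ ranges over all completions. As $\Omega_K$ is unrestricted, its best value is $S_K(B)$, which gives the formula.

The neighbours of a regressor are pairwise adjacent. Replacing all arrows by lines therefore creates no unshielded collider. □

We reduce from positive one-in-three satisfiability, which is NP-complete (Schaefer, 1978). An instance is a list of triples of variables, called clauses. It is satisfiable if the variables can be given values $\pm1$ so that every clause sums to $-1$.

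**Lemma 10.** *From such an instance one can construct in polynomial time a partial matrix with specified entries in $\{-1,0,1,2\}$ and the following properties. If the instance is satisfiable, some completion has rank three and entries in $[-3,3]$. Otherwise, every completion has a $4\times4$ minor of absolute value above $1/12$.*

*Proof.* The matrix has the form
$$\begin{pmatrix}I_3&U'\\ U&C\end{pmatrix}.$$
In the following vectors, letters stand for unspecified entries. For each variable $i$, the block $U$ has rows $p_i,q_i$ and the block $U'$ has columns $v_i,w_i$, where
$$p_i=(a_i,-1,0),\quad q_i=(1,-1,c_i),\quad v_i=(1,b_i,1),\quad w_i=(x_i,0,-1).$$
For each clause $(i_1,i_2,i_3)$, the block $U$ has three new rows and $U'$ has one new column,
$$r_1=(z_1,1,0),\quad r_2=(z_2,0,1),\quad r_3=(z_3,-1,-1),\quad s=(1,y,y').$$
The specified entries of $C$ are listed below. The last column states what it means for the entry to equal the inner product of its row of $U$ and its column of $U'$.

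| Position | Entry | Equation |
|---|---|---|
| $(p_i,v_i)$ | $0$ | $a_i=b_i$ |
| $(q_i,v_i)$ | $1$ | $b_i=c_i$ |
| $(q_i,w_i)$ | $0$ | $c_i=x_i$ |
| $(p_i,w_i)$ | $1$ | $a_ix_i=1$ |
| $(r_l,w_{i_l})$ for $l=1,2,3$ | $1,\ 0,\ 2$ | $z_lx_{i_l}=1$ |
| $(r_1,s)$ | $0$ | $z_1+y=0$ |
| $(r_2,s)$ | $0$ | $z_2+y'=0$ |
| $(r_3,s)$ | $-1$ | $z_3-y-y'=-1$ |

A satisfying assignment of the $x_i$ extends to a solution of all these equations with values $\pm1$. Setting $C=UU'$ gives the required completion of rank three.

Conversely, suppose that all $4\times4$ minors of a completion have absolute value at most $1/12$. The minor that borders $I_3$ with a row $u$ and a column $u'$ equals $C_{u,u'}-u\cdot u'$. Hence every equation in the table holds within $1/12$. Then $|a_i-x_i|\le1/4$, and so $|x_i^2-1|\le1/12+|x_i|/4$. Dividing by $|x_i|+1$ gives $\big||x_i|-1\big|\le1/4$.

Let $\sigma_i$ be the sign of $x_i$. In each clause,
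$$|z_l-\sigma_{i_l}|=\frac{\big|z_lx_{i_l}-|x_{i_l}|\big|}{|x_{i_l}|}\le\frac{1/12+1/4}{3/4}=\frac49 .$$
Adding the last three equations gives $|z_1+z_2+z_3+1|\le1/4$. The even integer $\sigma_{i_1}+\sigma_{i_2}+\sigma_{i_3}+1$ thus has absolute value at most $4/3+1/4<2$, so it is zero. The instance is satisfiable. □

The exponential time hypothesis (Impagliazzo and Paturi, 2001) implies that 3-satisfiability with $m$ variables cannot be decided in time $2^{o(m)}$.

**Theorem 6.** *The following hold for inputs in which $S$ has integer entries bounded by a polynomial in $n$.*

1. *It is NP-hard to distinguish $\delta_G(S)\le36\log n$ from $\delta_G(S)\ge38\log n$, both for seemingly unrelated regressions graphs and for covariance graphs.*
2. *For every fixed $\gamma>0$, it is NP-hard to compute $\delta_G(S)$ within $n^{1-\gamma}$ for covariance graphs.*
3. *Under the exponential time hypothesis, no Turing machine with running time $2^{2^{o(D)}}n^{O(1)}$ can always either compute $\delta_G(S)$ within $1$ or correctly report that $\delta_G(S)>D$.*

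*Proof.* Let the matrix of Lemma 10 have size $k\times m$, and note that $n=k+m\ge12$. Apply Lemma 9 with $t=n^5$. If the instance is satisfiable, there is a completion of rank three with $\|Z\|^2\le9n^2/4$. The inequality of arithmetic and geometric means gives
$$\det(I+t^2ZZ^T)\le(1+t^2\|Z\|^2/3)^3\le(tn)^6=n^{36}.$$
By the Cauchy–Binet formula, $\det(I+t^2ZZ^T)$ is the sum of the squares of all minors of $tZ$, including the empty one. If the instance is not satisfiable, it is therefore at least $t^8/144\ge n^{38}$ for every completion. This proves 1.

For 2, take $n^q$ disjoint copies of the covariance graph, with $S$ block diagonal. The deviances add. The new graph has $n^{q+1}$ nodes and the gap exceeds $4n^q$. It suffices to choose $q$ with $1/(q+1)\le\gamma$.

For 3, such a machine with $D=\lceil36\log n\rceil$ would solve the problem in 1 in time $2^{n^{o(1)}}$. The reductions from 3-satisfiability are polynomial, so this contradicts the hypothesis. □

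We end with the consequence for model selection. Let $\mu$ be the number of non-adjacent pairs in $G$. With the convention that smaller is better, the BIC of $G$ exceeds that of the saturated model by
$$\beta=N\delta_G(S)-\mu\log N .$$
By *scoring* $G$, given $S$ and $N$, we mean either computing $\beta$ within $1$ or correctly reporting that $\beta>0$. In the latter case $G$ cannot be BIC optimal.

**Theorem 7.** *Fix $c>0$. On inputs with $N\ge cn^2\log n$, every CG can be scored in time polynomial in $n$ and $N$ in the real number model. On inputs with $N\ge cn^2$, scoring is NP-hard, even when $N=O(n^2)$.*

*Proof.* Let $N\ge cn^2\log n$. If $N\ge n^4$, then $\mu\log N/N\le1$. Otherwise $\log N\le4\log n$, and so $\mu\log N/N\le4/c$. Apply Theorem 5 with $D=\max(1,4/c)$ and $\varepsilon=1/N$. A returned matrix gives $\beta$ within $1$, and $\delta_G(S)>D$ implies $\beta>0$.

For the second claim, fix an integer $q\ge\max(2,37c)$ and take an instance from Theorem 6(1) with $n_0$ nodes. Add isolated nodes until there are $n=n_0^q$ nodes, and extend $S$ by an identity block. This does not change $\delta_G(S)$. Put $N=\lceil qn^2/37\rceil$. Since $\mu=(1/2-o(1))n^2$,
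$$\frac{\mu\log N}{N}=(37+o(1))\log n_0 .$$
For large $n_0$, the two cases of Theorem 6(1) thus have $\beta<-1$ and $\beta>1$ respectively. □

## 6 Conclusion

The lines that survive all feasible splits are exactly what allows a Gaussian CG to have several MLEs. When such lines are present, the deviance per observation controls the fitting problem. Below $\log4-1$, a stationary point is the unique MLE. Below any fixed bound, the optimum can be approximated within $\varepsilon$ with a number of real operations polynomial in $n$ and $1/\varepsilon$. At a logarithmic bound, the problem is NP-hard. None of these statements assumes that the data were generated by the model.

## 7 Further Work

The constants in Algorithm 1 are far too large for practical use, and we have not analysed its rounding errors. Lemma 7 may be more useful as the lower bound in a branch and bound method. Our hard instances contain large complete sets of nodes, so the complexity for CGs of bounded degree remains open. Theorem 4 raises two further questions: which maximal ancestral graphs have a positive uniqueness threshold, and whether fitting such graphs in general is hard even at bounded deviance.
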